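# Prediction without regularity in polynomial functional regression: the quadratic frontier under moment equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the functional linear model, online gradient descent with a suitable kernel predicts at a polynomial rate for every square integrable slope. We determine how far this extends to polynomial models. The target is an arbitrary continuous polynomial on $L^2$, bounded by one on the unit ball. The predictor lies in that ball, its linear functionals have equivalent $L^q$ and $L^2$ norms, and its covariance is dominated by a known kernel of trace at most one.

For degree two, the minimax excess risk, in the worst case over such kernels, has order $n^{-1/3}$ for $q\ge4$ and $n^{-(q-2)/(2q-2)}$ for $2\le q\le4$. For $q>2$ it is attained by the last iterate of online gradient descent. Constrained least squares has no uniform rate, and neither has any method that is not given a dominating kernel. For degree three or more, no uniform rate exists for any finite $q$, even if the law of the predictor is known. For degree two and $q=4$, we also find the minimax rate under a capacity condition.

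**Keywords:** Learning theory, online learning, functional polynomial regression, minimax rates, moment equivalence

## 1 Introduction

This paper concerns the functional regression model
$$Y=\eta^*(X)+\varepsilon. \tag{1}$$
The predictor $X$ is a centered random element of $(L^2(\mathcal T),\langle\cdot,\cdot\rangle,\|\cdot\|)$, where $\mathcal T$ is a compact Euclidean set with nonempty interior. It has law $P$ and a continuous covariance function $C$. The error $\varepsilon$ is independent of $X$, with mean zero and variance $\sigma^2$. An estimator $\hat\eta$, built from $n$ independent copies $(X_k,Y_k)$ of $(X,Y)$, has excess prediction risk
$$\mathcal E(\hat\eta)=\|\hat\eta-\eta^*\|_P^2,$$
where $\|\cdot\|_P$ is the norm of $L^2(P)$. For a Mercer kernel $K$ on $\mathcal T$, we write $L_K$ for its integral operator.

When $\eta^*(x)=\langle\beta^*,x\rangle$, (1) is the functional linear model [2]. Chen, Tang, Fan and Guo [3] found that prediction in this model needs no regularity of the slope. Suppose that the linear functionals of $X$ have bounded kurtosis and that $L_K\succeq\delta L_C^\nu$. They showed that online gradient descent then converges at a polynomial rate for every $\beta^*\in L^2(\mathcal T)$, with no assumption on eigenvalue decay. See [8] for refinements. Thus continuity of a linear functional is enough for learning it. For general nonparametric classes of functionals, by contrast, rates are slower than every power of $n$ [11].

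To locate the boundary, we consider the class
$$\mathcal P_m=\Big\{\eta(x)=\sum_{l=0}^mB_l(x,\dots,x):\ B_l\text{ is a bounded }l\text{-linear form},\ \sup_{\|x\|\le1}|\eta(x)|\le1\Big\}.$$
A member of $\mathcal P_2$ has the form
$$\eta^*(x)=a+\langle b,x\rangle+\langle x,Ax\rangle,\qquad |a|\le1,\quad\|b\|\le1,\quad\|A\|_{\rm op}\le2, \tag{2}$$
with $A$ self-adjoint and not necessarily compact. Examples are the energy of a curve in a time window or in its high frequencies.

The usual functional polynomial models [9, 20] exclude these examples. Their coefficients are square integrable, so $A$ is Hilbert–Schmidt and the model is linear in the Hilbert space element $X\otimes X$. Recent polynomial rates for nonlinear functionals also rest on decay of the interactions [10]. Without such conditions, $\mathcal P_2$ realizes every sign pattern on an orthonormal sequence, and distribution-free bounds grow with the dimension [4]. We know of no earlier minimax result for $\mathcal P_m$, $m\ge2$, under moment equivalence.

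We work under two assumptions.

**(B1)** $\|X\|\le1$ almost surely, and $L_C\preceq L_K$ for a known Mercer kernel $K$ with $\operatorname{tr}L_K\le1$.

**(B2)** For some $q\ge2$ and $c\ge1$, and all $\beta\in L^2(\mathcal T)$,
$$\mathbb E|\langle\beta,X\rangle|^q\le c\,(\mathbb E\langle\beta,X\rangle^2)^{q/2}.$$

For $q=4$, (B2) is Assumption (A2) of [3]. Up to scaling, the domination in (B1) is their kernel condition with $\nu=1$, and $K=C$ is allowed.

Our algorithm uses the following kernels on the space of curves:
$$Q(x,x')=2\int_0^\infty\langle x,e^{-tL_K}x'\rangle^2dt,\qquad W_M(x,x')=1+\langle x,x'\rangle+\min\{Q(x,x'),M\}, \tag{3}$$
where $0<M\le\infty$. It starts from $\hat\eta_1=0$ and makes one pass with a constant step-size,
$$\hat\eta_{k+1}=\hat\eta_k-\gamma\,(\hat\eta_k(X_k)-Y_k)\,W_M(X_k,\cdot). \tag{4}$$
The value $Q(X,X)$ can be infinite, so $Q$ is in general not a Mercer kernel. However, (4) evaluates $Q$ only at pairs of independent curves, where (B2) controls it.

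Several ingredients have precedents. Iteration (4) and its martingale decomposition follow [3, 21]. The kernel $Q$ inverts the Lyapunov map $A\mapsto(L_KA+AL_K)/2$, which is familiar from the analysis of least-mean-squares [6]. The associated norm $\operatorname{tr}(AL_KA)^{1/2}$ is of the kind used in noncommutative Grothendieck inequalities [16]. Rescaled inner-product kernels without their diagonal are studied in [5]. Our lower bounds use Euclidean sections of $\ell_q$ and random orthogonal matrices. For trilinear forms built from such matrices in another context, see [15].

## 2 Main Results

The first theorem gives a rate for every continuous quadratic functional. Its constant does not depend on the spectrum of $L_C$ or of $L_K$.

**Theorem 1.** *Assume (B1), (B2) with $2<q\le4$, and $\eta^*\in\mathcal P_2$. Put*
$$\rho=\frac{q-2}{2q-2},\qquad\gamma=\frac{n^{\rho-1}}{8c},\qquad M=n^{1/(q-1)}.$$
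*Then for every $n\ge1$,*
$$\mathbb E[\mathcal E(\hat\eta_{n+1})]\le(14c+\sigma^2)\,n^{-\rho}.$$
*For $q=4$ we have $\rho=1/3$, and the bound also holds with $M=\infty$.*

In all minimax statements and lower bounds, the noise is Gaussian with a fixed $\sigma>0$, and $c$ is fixed and at least a constant $c_q$ depending only on $q$. Define
$$\mathcal R_n(m,q)=\sup_K\ \inf_{\hat\eta}\ \sup_{P,\ \eta^*\in\mathcal P_m}\mathbb E[\mathcal E(\hat\eta)],$$
where $K$ and $P$ satisfy (B1) and (B2), and the estimator may depend on $K$. Constants in $\lesssim$ and $\asymp$ depend at most on $m,q,c,\sigma$ and the exponent $s$ below.

**Theorem 2.** *For $2\le q<\infty$,*
$$\mathcal R_n(m,q)\asymp\begin{cases}n^{-(q-2)/(2q-2)},&m=2,\ 2\le q\le4,\\ n^{-1/3},&m=2,\ q\ge4,\\ 1,&m\ge3.\end{cases}$$
*The lower bounds hold even if the estimator knows $P$. For $m\ge3$, they hold for laws that satisfy (B2) for all $q\ge2$ simultaneously, with $c=(C_*q)^q$ and an absolute constant $C_*$.*

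The next theorem shows what is gained from eigenvalue decay, again with no regularity of the target.

**Theorem 3.** *Let $m=2$, $q=4$ and $0<s<1$, and restrict the supremum in $\mathcal R_n$ to kernels with $\operatorname{tr}L_K^s\le1$. The resulting minimax risk has order*
$$n^{-(2-s)/(2+s)}.$$
*For $s>2/3$, it is attained by (4) with $L_K^s$ in place of $L_K$ in (3), $M=\infty$ and $\gamma=n^{-2s/(2+s)}/3$. For $s\le2/3$, it is attained by ridge regression with a bounded kernel specified in the proof.*

**Remark 1.** Under $L_K\succeq\delta L_C$ and bounded kurtosis, the bound in [3] for linear targets is $n^{-1/3}\log n$. For bounded predictors, Theorem 1 gives $n^{-1/3}$ for all continuous quadratic targets under these conditions. By Theorem 2, neither this rate nor the degree can be improved, and four is the smallest moment order that gives this rate. The lower bounds concern uniform rates, so the unfavorable law varies with $n$.

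**Remark 2.** In $\mathbb R^d$ with $L_K=I/d$, we have $Q(x,x')=d\langle x,x'\rangle^2$. Thus, under (B1) and bounded kurtosis, a quadratic form of bounded spectral norm can be learned to excess risk $\epsilon$ from $O(\epsilon^{-3})$ observations, however large $d$ is.

## 3 Discussions on the Assumptions

For linear targets, gradient descent in $L^2(\mathcal T)$ has a uniform rate without any information on $C$. Theorem 4 shows that quadratic targets are different, and that standard batch estimators do not suffice. Abstract separations of these two kinds appear in [7] and [17].

In every construction, we identify $\mathbb R^d$ with the span of $d$ continuous orthonormal functions. A vector $a$ uniform on its unit sphere has covariance $I/d$ and satisfies
$$(\mathbb E|\langle v,a\rangle|^q)^{1/q}\le C'\sqrt{q/d}\,\|v\|,\qquad q\ge2, \tag{5}$$
with an absolute constant $C'$. When $\|X\|\le1$, clipping an estimator to $[-1,1]$ does not increase its risk.

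**Theorem 4.** *Fix $n$ and $q$, and consider the worst-case risk over $\eta^*\in\mathcal P_2$ and over $K,P$ satisfying (B1) and (B2).*

*(a) If the estimator does not depend on $K$, this risk is at least $1/4$. This remains true with any fixed number of additional unlabeled curves.*

*(b) Suppose the estimator may use $K$, but its output is always $B_n$-Lipschitz on the unit ball, with $B_n$ independent of $K$. Then this risk is at least $1$. This covers least squares over $\mathcal P_2$. The same bound holds for ridge regression with the kernel $W_\infty$ and any nonnegative penalty.*

*Proof.* (a) Let $N$ be the total number of curves, including the test curve. Use a Haar random rotation to split $\mathbb R^{N+2d}$ orthogonally as $E_0\oplus E_+\oplus E_-$, with dimensions $N,d,d$. Let $J$ be a random sign. Let $X=(a+w)/\sqrt2$, where $a$ and $w$ are independent and uniform on the unit spheres of $E_0$ and $E_J$. For each splitting, (B1) holds with $K=C$, and (B2) follows from (5). With $\Pi_\pm$ the projections onto $E_\pm$, take
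$$\eta^*(x)=\|\Pi_+x\|^2-\|\Pi_-x\|^2. \tag{6}$$
Then $\eta^*(X)=J/2$.

Average over the rotation. Given their Gram matrix, the $N$ curves are then independent of their signs $J_i$. The Gram matrix has unit diagonal and off-diagonal entries $(\langle a_i,a_j\rangle+\langle w_i,w_j\rangle)/2$.

The vector $(\langle a_i,a_j\rangle)_{i<j}$ has a Lebesgue density that does not depend on $d$. Given the signs, the vector $(\langle w_i,w_j\rangle)_{i<j}$ is independent of it and tends to zero in probability as $d\to\infty$. Translation is continuous in $L^1$, so the conditional law of the Gram matrix converges in total variation to a limit that does not depend on the signs. The test sign is therefore asymptotically independent of all the curves and training responses. The averaged risk is at least $1/4-o(1)$.

(b) Omit $E_0$, and let $X$ be uniform on the unit sphere of $E_J\subset\mathbb R^{2d}$. Then $L_C=I/(2d)$ for every splitting, and we take $K=C$. The target (6) equals $J$.

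Let $V$ be the span of the training curves, and let $X'$ be the normalized projection of the test curve $X$ onto $V^\perp$. Then $\|X-X'\|\to0$ in probability as $d\to\infty$. Average over the splitting. By invariance under rotations fixing $V$, the vector $X'$ is uniform on the sphere of $V^\perp$, conditionally on the training sample and $J$. Hence $J$ is independent of $\hat\eta(X')$. If the Lipschitz constant of $\hat\eta$ is bounded in probability, then $\hat\eta(X)-\hat\eta(X')\to0$ in probability. After clipping, the risk is at least $1-o(1)$.

For ridge regression, $Q(x,x')=2d\langle x,x'\rangle^2$. With probability tending to one, the kernel matrix dominates $dI$, and the coefficient vector then has norm at most $(\sum_kY_k^2)^{1/2}/d$. Each $W_\infty(X_k,\cdot)$ is $(1+4d)$-Lipschitz. So the Lipschitz constant of the estimator is bounded in probability. $\square$

The obstruction in degree three does not occur for Gaussian predictors.

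**Proposition 1.** *For centered Gaussian $X$ with known covariance, the minimax risk over $\mathcal P_m$, in the worst case over $\operatorname{tr}L_C\le1$, has order $n^{-1/(m+1)}$ for every $m\ge1$.*

*Proof.* Restricting to two-dimensional subspaces shows that $|\eta^*(x)|+\|\nabla\eta^*(x)\|\lesssim(1+\|x\|)^m$. The conditional mean of $\eta^*(X)$ given the first $d$ principal scores is a polynomial of degree at most $m$ in those scores. By the Gaussian Poincaré inequality, its squared error is at most $\lambda_{d+1}(L_C)\,\mathbb E\|\nabla\eta^*(X)\|^2\lesssim1/d$. Estimate its $O(d^m)$ Hermite coefficients by sample means, each with variance $O(1/n)$. The choice $d\asymp n^{1/(m+1)}$ gives the upper bound.

For the lower bound, take $X\sim N(0,I/(md))$ on $(\mathbb R^d)^m$ with the same $d$. Apply Lemma 3 below to the $d^m$ monomials $\kappa d^{-1/2}x^1_{i_1}\cdots x^m_{i_m}$. They are orthogonal, with squared norms of order $d^{-m-1}$. For a small constant $\kappa$, a net argument shows that their Gaussian combination lies in $\mathcal P_m$ except with probability at most $e^{-d}$. The risk is therefore $\gtrsim d^m/n$. $\square$

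## 4 Proofs of the Main Results

We prove the upper bounds in a common notation. Let $0<s\le1$ and $\operatorname{tr}L_K^s\le1$, and define $Q$ with $L_K^s$ in place of $L_K$. Theorem 1 corresponds to $s=1$.

Let $(\lambda_i,\phi_i)$ be the eigenpairs of $L_K$ with $\lambda_i>0$, and put $\nu_i=\lambda_i^s$ and $x_i=\langle x,\phi_i\rangle$. By (B1), $X$ lies in the closed span of the $\phi_i$. All curves $x$ in the upper bounds belong to this span, and $\sup_x$ runs over its unit ball. Let $Q^{(u)}$ be the part of the integral in (3) over $t\ge u$. Let $\mathscr L_M$ be the integral operator of $W_M$ on $L^2(P)$, and write $\mathscr L=\mathscr L_\infty$.

**Lemma 1.** *Assume (B1) and (B2). For every $x$ and $u\ge0$,*
$$\mathbb E\,Q(x,X)\le\|x\|^2,\qquad\big(\mathbb E\,Q^{(u)}(x,X)^{q/2}\big)^{2/q}\le c^{2/q}\sum_i\lambda_i^{1-s}e^{-2u\nu_i}x_i^2. \tag{7}$$
*Moreover, $\|\mathscr L_M\|_{\rm op}\le3$ and $\mathscr L\succeq0$. For $\eta^*\in\mathcal P_2$ and $h\in L^2(P)$,*
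$$\langle\eta^*,h\rangle_P^2\le6\,\langle h,\mathscr Lh\rangle_P. \tag{8}$$

*Proof.* By (B1), the mean of $\langle e^{-tL_K^s}x,X\rangle^2$ is at most $\sum_i\lambda_ie^{-2t\nu_i}x_i^2$. By (B2), its $L^{q/2}$ norm is at most $c^{2/q}$ times this sum. Integrating in $t$ and using Minkowski's inequality gives (7). The Schur test gives $\|\mathscr L_M\|_{\rm op}\le3$, and also justifies Fubini's theorem below.

Put $m_{ij}=\mathbb E[h(X)\langle X,\phi_i\rangle\langle X,\phi_j\rangle]$. For an independent copy $X'$ of $X$,
$$\mathbb E\big[h(X)h(X')\langle X,e^{-tL_K^s}X'\rangle^2\big]=\sum_{i,j}e^{-t(\nu_i+\nu_j)}m_{ij}^2.$$
Hence
$$\langle h,\mathscr Lh\rangle_P=(\mathbb Eh)^2+\|\mathbb E[hX]\|^2+\sum_{i,j}\frac{2m_{ij}^2}{\nu_i+\nu_j}\ge0.$$
By (2), $\langle\eta^*,h\rangle_P=a\,\mathbb Eh+\langle b,\mathbb E[hX]\rangle+\sum_{i,j}A_{ij}m_{ij}$. Now (8) follows from the Cauchy–Schwarz inequality, since
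$$a^2+\|b\|^2+\sum_{i,j}A_{ij}^2\frac{\nu_i+\nu_j}2\le2+\sum_i\nu_i\|A\phi_i\|^2\le6.\qquad\square$$

The next estimate takes place entirely in $L^2(P)$. It needs neither positivity of the kernel nor a bound on its diagonal.

**Lemma 2.** *Run (4) with a symmetric kernel $W$ such that $\sup_x\|W(x,\cdot)\|_P<\infty$. Let $L$ be its integral operator, $S=I-\gamma L$, and $e_k=\mathbb E[\mathcal E(\hat\eta_k)]$. Put*
$$\alpha_j=\|LS^j\|_{\rm HS}^2,\qquad\beta_j=\sup_x\|S^jW(x,\cdot)\|_P^2.$$
*Then $\alpha_j\le\beta_j$, and*
$$e_{k+1}\le\|S^k\eta^*\|_P^2+\gamma^2\sum_{i=1}^k(\sigma^2\alpha_{k-i}+e_i\beta_{k-i}). \tag{9}$$

*Proof.* With $\Delta_k=\hat\eta_k-\eta^*$, we have $\Delta_{k+1}=S\Delta_k+\gamma\xi_k$, where
$$\xi_k=(\varepsilon_k-\Delta_k(X_k))W(X_k,\cdot)+L\Delta_k$$
is a martingale difference. By orthogonality,
$$e_{k+1}=\|S^k\eta^*\|_P^2+\gamma^2\sum_{i\le k}\mathbb E\|S^{k-i}\xi_i\|_P^2.$$
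Bound each conditional variance by the corresponding uncentered second moment. Then use the independence of $\varepsilon_i$ and the identity $\mathbb E\|S^jW(X,\cdot)\|_P^2=\alpha_j$. $\square$

*Proof of Theorem 1.* By (7), $\sup_x\mathbb E\,Q(x,X)^{q/2}\le c$. The Schur test gives
$$\|\mathscr L-\mathscr L_M\|_{\rm op}\le\sup_x\mathbb E(Q(x,X)-M)_+\le cM^{1-q/2}\le\tau:=cn^{-\rho}.$$
Also,
$$V:=\sup_x\|W_M(x,\cdot)\|_P^2\le8+2cM^{2-q/2}\le10c\,n^{1-3\rho}.$$
For $q=4$ and $M=\infty$, the same bounds $\tau$ and $10c$ apply.

The spectrum of $\mathscr L_M$ lies in $[-\tau,3]$, while $3\gamma\le1$ and $\gamma n\tau=1/8$. So $S=I-\gamma\mathscr L_M$ satisfies $\|S^j\|_{\rm op}^2\le e^{1/4}<2$ for $j\le n$. By (8) and $\mathscr L\preceq\mathscr L_M+\tau I$,
$$\|S^n\eta^*\|_P^2\le6\|S^n(\mathscr L_M+\tau I)S^n\|_{\rm op}\le6e^{1/4}\sup_{y\ge0}ye^{-2\gamma ny}\le12c\,n^{-\rho}.$$
Since $2\gamma^2nV\le n^{-\rho}/2$, Lemma 2 gives, for $k\le n$,
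$$e_{k+1}\le\|S^k\eta^*\|_P^2+\tfrac12n^{-\rho}\big(\sigma^2+\max_{i\le k}e_i\big).$$
The first term is at most $2$, so induction yields $e_k\le4+\sigma^2$. Taking $k=n$ now gives $e_{n+1}\le(12c+2+\sigma^2)n^{-\rho}$. $\square$

**Remark 3.** If (B2) holds for some $q>8$, as it does for Gaussian predictors, the rate $n^{-1/3}$ does not require $\|X\|\le1$. Take $\gamma=n^{-2/3}$, define $B$ by $B^{q-4}=n^{1/3}$, and set $W_\infty(x,x')$ to zero unless both curves have norm at most $B$.

Since $\mathbb E\|X\|^q\le c$, restricting $\eta^*$ to this ball costs $O(B^{4-q})=O(n^{-1/3})$. For the restricted problem, (8) still holds, $\alpha_j\lesssim1$ and $\beta_j\lesssim B^4$. As $\gamma^2nB^4\log n\to0$, induction in (9) gives $e_{k+1}\lesssim(1+\gamma k)^{-1}$ for all $k\le n$, once $n$ is large.

*Proof of the upper bound in Theorem 3.* Put $p=2s/(2-s)$ and $T=n^{1/(1+p)}$. The claimed rate is $1/T$. For $u\ge1$, split $W_\infty=W'+Q^{(u)}$, with corresponding positive operators $\mathscr L'$ and $\mathscr L''$. The kernel $W'$ satisfies $W'(x,x)\le4u$. Its features are $1$, the $x_i$, and the $w_{ij}^{1/2}x_ix_j$, where
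$$w_{ij}=\frac{2(1-e^{-u(\nu_i+\nu_j)})}{\nu_i+\nu_j}\le\min\{2u,(\nu_i\nu_j)^{-1/2}\}.$$
For $0<t\le1$, the map $L\mapsto\operatorname{tr}L^t$ is subadditive on positive operators [1]. Together with (B2), this gives
$$\operatorname{tr}(\mathscr L')^t\le1+\sum_i\lambda_i^t+\sum_{i,j}(cw_{ij}\lambda_i\lambda_j)^t. \tag{10}$$
From (7), and one more application of Minkowski's inequality and (B2),
$$\sup_x\|Q^{(u)}(x,\cdot)\|_P\lesssim u^{1-1/s},\qquad\|\mathscr L''\|_{\rm HS}\le c\sum_i\lambda_i^{2-s}e^{-2u\nu_i}\lesssim u^{2-2/s}. \tag{11}$$

*The case $s>2/3$.* Here $1<p<2$ and $\gamma=T^{-p}/3$. Taking $t=s$ in (10) gives $\operatorname{tr}(\mathscr L')^s\lesssim u^s$. By Weyl's inequality, the eigenvalues of $\mathscr L$ satisfy
$$\mu_{2j-1}\lesssim uj^{-1/s}+u^{2-2/s}j^{-1/2}.$$
The choice $u=\sqrt j$ gives $\mu_j\lesssim j^{-1/p}$. Consequently,
$$\alpha_j\lesssim\sum_i\min\{i^{-2/p},(1+\gamma j)^{-2}\}\lesssim(1+\gamma j)^{p-2}.$$
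By the Cauchy–Schwarz inequality in the feature space, $\langle W'(x,\cdot),h\rangle_P^2\le4u\langle h,\mathscr Lh\rangle_P$. With (11), this gives $\beta_j\lesssim u/(1+\gamma j)+u^{2-2/s}$. The choice $u=(1+\gamma j)^{p/2}$ yields $\beta_j\lesssim(1+\gamma j)^{p/2-1}$.

Let $k\le n$. The bias term in (9) is $O((1+\gamma k)^{-1})$ by (8). The noise term is $O(\gamma T^{p-1})=O(1/T)$. Splitting the following sum at $k/2$ gives
$$\gamma^2\sum_{i=1}^k\frac{\beta_{k-i}}{1+\gamma(i-1)}\lesssim\gamma(1+\gamma k)^{p/2-1}\log(2+\gamma k)\lesssim\frac{T^{-p/2}\log(2+T)}{1+\gamma k}.$$
The last numerator tends to zero. For large $n$, induction in (9) therefore proves $e_{k+1}\lesssim(1+\gamma k)^{-1}$. For the finitely many remaining $n$, (9) gives a uniform constant bound.

*The case $s\le2/3$.* We use the following theorem of Mourtada and Rosasco [13]. Suppose the kernel has diagonal at most $R^2$, reproducing kernel Hilbert space $\mathcal H$ and integral operator $L$, and that $\eta^*\in\mathcal H$. Then ridge regression with penalty $\lambda$ has expected excess risk at most
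$$\Big(1+\frac{R^2}{\lambda n}\Big)^2\inf_{f\in\mathcal H}\big\{\|f-\eta^*\|_P^2+\lambda\|f\|_{\mathcal H}^2\big\}+\Big(1+\frac{R^2}{\lambda n}\Big)\frac{\sigma^2\operatorname{tr}[L(L+\lambda)^{-1}]}n.$$
The estimator is linear in the responses, so the bound extends by continuity to the $L^2(P)$ closure of $\mathcal H$. For $W'$, this closure contains $\mathcal P_2$, as finite-rank compressions of $A$ show.

Use $W'$ with $u=T^p$ and $\lambda=1/T$, so that $R^2/(\lambda n)\le4$. Now $s\le p\le1$ and $p(1-s/2)=s$, so (10) gives $\operatorname{tr}(\mathscr L')^p\lesssim1$. The second term is thus $O(T^p/n)=O(1/T)$.

For the first term, let $\Pi$ project onto the $\phi_i$ with $\nu_i<1/u$. Obtain $f$ from (2) by replacing $A$ with $A-\Pi A\Pi$. The retained entries have $w_{ij}\ge1/(\nu_i+\nu_j)$, so $\|f\|_{\mathcal H}^2\le10$. Finally, since $s\le2/3$,
$$\|f-\eta^*\|_P^2\le4\,\mathbb E\|\Pi X\|^4\le4c\,u^{2-2/s}\le4c\,u^{-1/p}=4c/T.\qquad\square$$

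We turn to the lower bounds. Each uses a single law $P$ and $K=C$. The Bayes risk bound in the next lemma is due to Opper and Vivarelli [14].

**Lemma 3.** *Suppose $\|\eta\|_P\le b$ for all $\eta\in\mathcal P_m$. Let $f_1,\dots,f_N\in L^2(P)$ have Gram matrix $\Gamma$ with eigenvalues $\mu_i$. Put $F=\sum_ig_if_i$, where $g$ is a standard Gaussian vector. Then every estimator satisfies*
$$\sup_{\eta^*\in\mathcal P_m}\mathbb E[\mathcal E(\hat\eta)]\ge\sum_i\frac{\mu_i}{1+n\mu_i/\sigma^2}-4(b^2+\operatorname{tr}\Gamma)\,\mathbb P(F\notin\mathcal P_m)^{1/2}.$$

*Proof.* After a projection, we may assume $\|\hat\eta\|_P\le b$. Under the prior $\eta^*=F$, the posterior covariance of $g$ is $(I+\sigma^{-2}\sum_kf(X_k)f(X_k)^\top)^{-1}$, where $f=(f_i)$. By operator convexity of the inverse, the Bayes risk is at least $\operatorname{tr}[\Gamma(I+n\Gamma/\sigma^2)^{-1}]$. On the event $F\notin\mathcal P_m$, the loss is at most $2b^2+2\|F\|_P^2$. Apply the Cauchy–Schwarz inequality and $\mathbb E\|F\|_P^4\le3(\operatorname{tr}\Gamma)^2$. $\square$

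*Proof of Theorem 2 for $m=2$, $q>2$, and of the lower bound in Theorem 3.* The upper bounds in Theorem 2 follow from Theorem 1, because (B2) for $q>4$ implies (B2) for $q=4$. For the lower bounds, it suffices by monotonicity to treat large $n$.

Put $q_0=\min\{q,4\}$ and $N=\lfloor d^{q_0/2}\rfloor$. For unit vectors $z_1,\dots,z_N\in\mathbb R^d$, write
$$B_i=z_iz_i^\top-I/d,\qquad H_{ij}=\operatorname{tr}(B_iB_j)=\langle z_i,z_j\rangle^2-1/d.$$
We claim that the vectors can be chosen so that
$$\sup_{\|v\|=1}\sum_i|\langle z_i,v\rangle|^{q_0}\lesssim1,\qquad\operatorname{tr}H^2\lesssim N,\qquad\mathbb E_g\Big\|\sum_ig_iB_i\Big\|_{\rm op}\lesssim\sqrt{N/d}. \tag{12}$$
Draw them independently and uniformly from the sphere.

- By Chevet's inequality [18], a standard Gaussian $N\times d$ matrix has expected $\ell_2\to\ell_{q_0}$ norm $O(\sqrt d+N^{1/q_0})=O(\sqrt d)$. Jensen's inequality in the row lengths shows that the matrix with rows $z_i$ has expected norm $O(1)$.
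- For $i\ne j$, $\mathbb EH_{ij}^2\le3/d^2$. Since $N\le d^2$, we get $\mathbb E\operatorname{tr}H^2\le4N$.
- Given $g$, Bernstein's inequality and a $1/4$-net of the sphere [19] give $\mathbb E_z\|\sum_ig_iB_i\|_{\rm op}\lesssim\|g\|_2/\sqrt d+\|g\|_\infty$. The mean of this bound is $O(\sqrt{N/d})$, because $q_0>2$.

Markov's inequality now proves the claim.

Let $f_i(x)=\kappa\sqrt{d/N}\,\langle x,B_ix\rangle$ for a small constant $\kappa$. The map $g\mapsto\|\sum_ig_iB_i\|_{\rm op}$ has Lipschitz constant at most $\sup_v(\sum_i\langle z_i,v\rangle^4)^{1/2}+\sqrt N/d\lesssim1$. By Gaussian concentration, $\mathbb P(F\notin\mathcal P_2)\le e^{-\kappa'N/d}$ for some $\kappa'>0$. The correction in Lemma 3 is therefore smaller than every negative power of $d$.

The matrix $H$ is positive semi-definite, with $\operatorname{tr}H\ge N/2$. Its eigenvalues that are at least $1/4$ sum to at least $N/4$. By (12) and the Cauchy–Schwarz inequality, their number is $\gtrsim N$.

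If $q<4$, let $P$ be the equal mixture of the uniform laws on the sphere and on $\{\pm z_i\}$. Its covariance dominates $I/(2d)$, so (5) and (12) give (B2). Since $f_i(z_j)=\kappa\sqrt{d/N}\,H_{ij}$, we have $\Gamma\succeq\kappa^2dH^2/(2N^2)$.

If $q\ge4$, let $P$ be uniform on the sphere. Then $N=d^2$ and $\Gamma=2\kappa^2H/(N(d+2))$.

In both cases, $\Gamma$ has $\gtrsim N$ eigenvalues that are $\gtrsim d/N^2\asymp d^{1-q_0}$. With $d=\lceil n^{1/(q_0-1)}\rceil$, Lemma 3 gives a risk $\gtrsim N/n\asymp n^{-(q_0-2)/(2q_0-2)}$.

For Theorem 3, take $q_0=4$ and shrink the sphere to squared radius $d^{1-1/s}$, so that $\operatorname{tr}L_C^s=1$. This multiplies $\Gamma$ by $d^{2-2/s}$, leaving $\gtrsim d^2$ eigenvalues that are $\gtrsim d^{-1-2/s}$. With $d=\lceil n^{s/(2+s)}\rceil$, the risk is $\gtrsim d^2/n\asymp n^{-(2-s)/(2+s)}$. $\square$

It remains to treat the cases in which no rate exists.

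**Lemma 4.** *Fix $n$, $N=2n$ and $0<\delta\le1$. Let $(X,J)$ satisfy $\|X\|\le1$, with $J$ uniform on $\{1,\dots,N\}$. Suppose that $\sum_l\omega_lf_l\in\mathcal P_m$ for all $\omega\in\{\pm1\}^N$, and that*
$$\mathbb E\Big(\sum_l|f_l(X)-\delta\mathbf 1_{\{J=l\}}|\Big)^2\le\zeta.$$
*Then the minimax risk under this law is at least $\delta^2/2-o(1)$ as $\zeta\to0$.*

*Proof.* Clip the estimator and draw $\omega$ uniformly. Replace $\eta^*(X)=\sum_l\omega_lf_l(X)$ by $\delta\omega_J$, both in the training responses and in the loss. The Kullback–Leibler divergence between the two experiments is at most $n\zeta/(2\sigma^2)$, so the average risk changes by $o(1)$. With probability at least $1/2$, the test index $J$ is not among the training indices. On this event, $\omega_J$ is a fair sign independent of the modified data and of the test curve. $\square$

The cubic construction hides the index $J$ in correlations between three matrices. It rests on the following lemma, whose constants do not depend on $N$.

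**Lemma 5.** *There are absolute constants $C_0,C_1\ge1$ such that, for $N\ge2$ and $d\ge N^3$, some orthogonal $d\times d$ matrices $U_1,\dots,U_N$ have the following properties.*

*(i) $\sum_l\|\Pi U_l\Pi'\|_{\rm HS}^2\le C_0r$ for all $1\le r\le N^2$ and all orthogonal projections $\Pi,\Pi'$ of rank at most $r$.*

*(ii) $\sum_{j\ne l}\mathbb E\langle U_ja,U_la\rangle^2\le4N^2/d$, for $a$ uniform on the unit sphere.*

*(iii) $\sum_l|\operatorname{tr}(xU_lyU_lzU_l)|\le C_1\|x\|_{\rm HS}\|y\|_{\rm HS}\|z\|_{\rm HS}$ for all $d\times d$ matrices $x,y,z$.*

*Proof.* Draw the $U_l$ independently from the Haar measure on $SO(d)$. Each summand in (ii) has mean $1/d$, so (ii) holds with probability at least $3/4$.

For (i), consider the trilinear form
$$\Phi(Z,V,V')=\sum_l\operatorname{tr}(Z_l^\top V^\top U_lV').$$
Here $Z=(Z_l)$ ranges over the Euclidean unit ball of $(\mathbb R^{r\times r})^N$, and $V,V'$ range over the operator norm unit ball of $\mathbb R^{d\times r}$. At each fixed argument, concentration on $SO(d)$ [12] gives $\mathbb P(|\Phi|>t)\le2e^{-\kappa dt^2}$ for an absolute $\kappa>0$.

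The three balls have total dimension $Nr^2+2dr\le3dr$. So they have $1/6$-nets whose product has at most $13^{3dr}$ points. By trilinearity, $\sup|\Phi|$ is at most twice the maximum over this product. For large $C_0$, a union bound gives $\sup\Phi^2\le C_0r$ except with probability $4^{-r}$. Summing over $r$ shows that (i) holds with probability at least $2/3$. Fix matrices that satisfy (i) and (ii).

For (iii), write $\Psi_l(x,y,z)=\operatorname{tr}(xU_lyU_lzU_l)$, which is invariant under cyclic permutations. Suppose first that all three matrices have Hilbert–Schmidt norm at most $1$ and operator norm at most $r^{-1/2}$, and that $x$ has rank at most $r\le N^2$. Write $x=\Pi'x\Pi$ with projections of rank at most $r$. Then
$$|\Psi_l(x,y,z)|\le r^{-1/2}\|\Pi U_ly\|_{\rm HS}\|zU_l\Pi'\|_{\rm HS}.$$
By (i), the $r$ largest eigenvalues of $G=\sum_lU_l^\top\Pi U_l$ sum to at most $C_0r$. The matrix $yy^\top$ has trace at most $1$ and norm at most $1/r$. Hence
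$$\sum_l\|\Pi U_ly\|_{\rm HS}^2=\operatorname{tr}(Gyy^\top)\le C_0.$$
The same argument applies to $z$, so
$$\sum_l|\Psi_l(x,y,z)|\le C_0r^{-1/2}. \tag{13}$$

Now let $x,y,z$ be arbitrary with Hilbert–Schmidt norm at most $1$. Let $x^{(i)}$ be the part of the singular value decomposition of $x$ with indices at least $2^i$, and define $y^{(i)},z^{(i)}$ likewise. Then $\|x^{(i)}\|_{\rm op}\le2^{-i/2}$, and $x^{(i)}-x^{(i+1)}$ has rank at most $2^i$. Changing one argument at a time writes
$$\Psi_l(x^{(i)},y^{(i)},z^{(i)})-\Psi_l(x^{(i+1)},y^{(i+1)},z^{(i+1)})$$
as a sum of three terms. As long as $2^i\le N^2$, each is covered by (13) with $r=2^i$.

Stop at the first $i$ with $2^i\ge N^2$. The remainder, summed over $l$, is at most $N2^{-i/2}\le1$. This proves (iii) with $C_1=1+3C_0\sum_{i\ge0}2^{-i/2}$. $\square$

*Completion of the proof of Theorem 2.* The zero estimator has risk at most $1$. For $m=q=2$, let $X$ be the $J$th coordinate vector of $\mathbb R^{2n}$ with a random sign. Lemma 4 applies with $f_l(x)=x_l^2$, $\delta=1$ and $\zeta=0$.

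For $m\ge3$, take the matrices of Lemma 5 with $N=2n$. Let $a_1,a_2,a_3$ be independent and uniform on the unit sphere of $\mathbb R^d$, and independent of $J$. Set
$$X=3^{-1/2}\big(a_1(U_Ja_2)^\top,\ a_2(U_Ja_3)^\top,\ a_3(U_Ja_1)^\top\big)\in\mathbb R^{3d^2}.$$
Then $\|X\|=1$ and $\mathbb EX=0$. Each of the three matrices is distributed as $a_1a_2^\top$. They are uncorrelated, because in each pair some $a_i$ occurs exactly once. Hence $L_C=I/(3d^2)$.

Two applications of (5), with Minkowski's inequality, give
$$(\mathbb E|a_1^\top Va_2|^q)^{1/q}\le C'^2q\,\|V\|_{\rm HS}/d.$$
So (B2) holds for all $q\ge2$, with $c=(C_*q)^q$.

Let $f_l=\Psi_l/C_1$. By (iii), every signed sum of the $f_l$ belongs to $\mathcal P_3\subset\mathcal P_m$. With $\delta=3^{-3/2}/C_1$, direct multiplication gives
$$f_l(X)=\delta\prod_{i=1}^3\langle U_Ja_i,U_la_i\rangle.$$
Thus $f_J(X)=\delta$, and (ii) gives $\mathbb E(\sum_{l\ne J}|f_l(X)|)^2\le4N^2/d$. Letting $d\to\infty$ in Lemma 4 yields $\mathcal R_n(m,q)\ge\delta^2/2$ for every $n$. $\square$

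**Remark 4.** In degree four, even sub-Gaussian marginals give no uniform rate. Take $X=(a,\pm U_Ja)/\sqrt2$ with an independent random sign, and $f_l(x,y)=\langle y,U_lx\rangle^2/C_0$. This $X$ is isotropic, and sub-Gaussian by (5). Properties (i), with $r=1$, and (ii) verify the hypotheses of Lemma 4 with $\delta=1/(4C_0)$. The cubic example has only sub-exponential marginals. We do not know whether cubic functionals have a uniform rate under sub-Gaussian marginals.
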